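# Criteria for the metric property of Jensen divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square root of the Jensen divergence of a convex function $f$ of one variable is a metric exactly when $f''$ is log-convex. No comparable test is known for functions of several variables or for the quantum Jensen divergences of matrices. We show that, on compact domains, none exists. In two or more variables a curvature condition governs small triangles, but a necessary and sufficient condition must examine the generator at six points simultaneously, as the triangle inequality itself does. For $N\times N$ matrices there is no local criterion once $N\ge2$, and the class of admissible generators shrinks strictly with every increase of $N$.

*Keywords:* Jensen–Bregman divergence, quantum Jensen divergence, triangle inequality, Hessian metric, trace inequalities.

## 1. Introduction

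The Jensen divergence of a strictly convex function $F$ on a convex set $\Omega\subset\mathbb R^m$ is
$$J_F(x,y):=\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big).$$
Examples include the squared Euclidean distance, the Jensen–Shannon divergence and the Bhattacharyya distance on an exponential family. The choice $F(X)=\operatorname{tr}f(X)$ on Hermitian matrices gives the quantum Jensen divergences, such as the S-divergence used to compare covariance matrices. Many algorithms for clustering and nearest neighbor search require the triangle inequality. For which $F$ is $\sqrt{J_F}$ a metric?

For $m=1$, Chen, Chen and Rao [5] gave a complete answer: $\sqrt{J_f}$ is a metric if and only if
$$(\log f'')''\ge0. \tag{1}$$
Beyond this case, the available results are sufficient conditions [1, 17, 19]. Sra [17, Problem 7.1] asked for conditions that are both necessary and sufficient, for classical or quantum Jensen divergences.

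The obvious extensions of (1) fail. Take $F(X)=\operatorname{tr}X^{-1}$ on positive definite matrices. The function $1/t$ satisfies (1). So does the restriction of $F$ to any line, which has the form $\sum_ic_i/(1+\mu_it)$ with $c_i>0$. However, for
$$X=\begin{pmatrix}20&5\\5&2\end{pmatrix},\qquad Y=\begin{pmatrix}6&0\\0&1\end{pmatrix},\qquad Z=\begin{pmatrix}20&-5\\-5&2\end{pmatrix}$$
we have $J_F(X,Y)=J_F(Y,Z)=707/3180$ and $J_F(X,Z)=11/12>4J_F(X,Y)$.

One could still hope for a more elaborate differential inequality. In the matrix case, one could also hope that it is enough to test matrices of some fixed size. In this paper we rule out both possibilities.

Say that a class of functions has a *$k$-point criterion* if membership is equivalent to a condition, imposed at every $k$-tuple of points, on the germs of the function at those points. Thus (1) is a one-point criterion. The triangle inequality is a six-point criterion, since it involves $F$ at three vertices and three midpoints.

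Our first main result (Theorem 3.2) is that **for $m\ge2$ there is no five-point criterion**. In fact, given any non-collinear triangle, there is a real-analytic $F$ for which the triangle inequality fails only in a prescribed neighborhood of that triangle. What survives of (1) is a statement about small triangles, which are governed by the fourth-order term in the comparison of $8J_F$ with the squared geodesic distance of the Hessian metric (Theorem 3.1).

Our second main result (Theorem 3.3) concerns the class $\mathcal M_N$ of functions $f$ that generate a metric on $N\times N$ matrices. It has **no one-point criterion for any $N\ge2$**, and
$$\mathcal M_1\supsetneq\mathcal M_2\supsetneq\mathcal M_3\supsetneq\cdots.$$
These are negative answers. They determine which forms a solution of Sra's problem cannot take, and we do not give a closed-form description of $\mathcal M_N$.

Section 2 collects background and related work. Section 3 contains the main results, with the longer proofs deferred to the appendices. Section 4 gives examples.

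### 1.1. Notation and assumptions

Throughout, $\Omega\subset\mathbb R^m$ is compact and convex with nonempty interior. A *generator* is a function that is $C^\infty$ near $\Omega$ and has positive definite Hessian on $\Omega$. It is *metric* if $\sqrt{J_F}$ satisfies the triangle inequality on $\Omega$. It is *locally metric* if this holds for all triples of sufficiently small diameter. Subscripts denote directional derivatives, as in $F_{vvw}=\partial_v^2\partial_wF$.

Formally, a class $\mathcal C$ of generators has a $k$-point criterion if there is a set $\mathcal A$ of $k$-tuples of germs with the following property: $F\in\mathcal C$ if and only if the germs of $F$ at $(x_1,\dots,x_k)$ form an element of $\mathcal A$ for all $x_1,\dots,x_k\in\Omega$. The set $\mathcal A$ is arbitrary and may depend on $\Omega$.

Matrices are complex, $|\cdot|$ is the Euclidean or Frobenius norm, and $[V,X]=VX-XV$. For a compact interval $I$, we write $\mathcal M_N(I)$ for the set of generators $f$ on $I$ such that $\operatorname{tr}f$ is metric on the Hermitian $N\times N$ matrices with spectrum in $I$. These classes decrease with $N$, and $\mathcal M_\infty(I)$ is their intersection. The constants $c,C>0$ may change from line to line.

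## 2. Background

### 2.1. The triangle inequality as a linear condition

For $x,y,z\in\Omega$ and $s\in(0,1)$, let $\nu=s\delta_x-\delta_y+(1-s)\delta_z$ and
$$\Phi_F(\nu):=\iint F\Big(\frac{a+b}2\Big)\,d\nu(a)\,d\nu(b)=2sJ_F(x,y)+2(1-s)J_F(y,z)-2s(1-s)J_F(x,z).$$
Since $\inf_s\big(\frac A{1-s}+\frac Bs\big)=(\sqrt A+\sqrt B)^2$, the inequality $\sqrt{J_F(x,z)}\le\sqrt{J_F(x,y)}+\sqrt{J_F(y,z)}$ holds if and only if $\Phi_F(\nu)\ge0$ for all $s$.

For example, let $F(x)=\int e^{2\xi\cdot x}d\sigma(\xi)$ for a positive measure $\sigma$. Then
$$\Phi_F(\nu)=\int\hat\nu(\xi)^2\,d\sigma(\xi)\ge0,\qquad\text{where }\hat\nu(\xi):=\int e^{\xi\cdot a}\,d\nu(a). \tag{2}$$

### 2.2. Derivatives of trace functions

Let $X=\operatorname{diag}(x_1,\dots,x_N)$. Write $\langle h\rangle_{i_1\dots i_r}:=\mathbb E\,h(\sum_j\vartheta_jx_{i_j})$, where $\vartheta$ is uniform on the probability simplex. For $F=\operatorname{tr}f$, the Daletskii–Krein and Hermite–Genocchi formulas (see [15]) give
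$$\begin{aligned}F_{WW}&=\sum\langle f''\rangle_{ik}|W_{ik}|^2,\\ F_{VVW}&=\sum\langle f'''\rangle_{ijk}V_{ij}V_{jk}W_{ki},\\ F_{VVVV}&=\sum\langle f''''\rangle_{ijkl}V_{ij}V_{jk}V_{kl}V_{li}.\end{aligned} \tag{3}$$
The last formula defines a measure $\gamma_{X,V}$ on the convex hull of the spectrum of $X$, of total mass $\operatorname{tr}V^4$, with $F_{VVVV}=\int f''''\,d\gamma_{X,V}$. By a theorem of Heinävaara [11], this measure is nonnegative. Lemma B.1 proves the quantitative version that we need.

### 2.3. Related work

Jensen divergences were studied by Burbea and Rao [4]. The metric property was proved for the Jensen–Shannon divergence by Endres and Schindelin [7], and characterized in one variable in [5]. In several variables, Acharyya, Banerjee and Boley [1] work with conditional positive definiteness of $F((x+y)/2)$. By Schoenberg's theorem [14], this is equivalent to embeddability in Hilbert space, which is stronger than the triangle inequality. Approximate triangle inequalities for $J_F$ are used in [9].

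For matrices, Sra [16] treated $f=-\log$. Briët and Harremoës [3] treated the quantum Jensen–Shannon divergence for qubits and for pure states. Virosztek [19] and Sra [17] then covered all sizes, by writing the generator as an integral of shifted logarithms. Bhatia, Gaubert and Jain [2] found that $\operatorname{tr}e^X$ is not metric, which separates the scalar class from the matrix classes. We are not aware of an earlier separation of $\mathcal M_N$ from $\mathcal M_{N+1}$ for any $N\ge2$, or of a result excluding local criteria.

Our results have analogues for other classes of functions. Quasiconvexity has no local characterization [13]. The classes of matrix monotone functions decrease strictly with the size [10], although each of them does have a local characterization [6].

Xu and Singer [20] compare a metric with the geodesic distance of the Hessian of its square, by expanding along geodesics and subdividing. We use this technique in Theorem 3.1. The resulting fourth-order coefficient is what detects failure in Theorem 3.3.

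## 3. Criteria for the triangle inequality

We first express $\Phi_F$ through derivatives of $F$. Given $x,y,z,s$, put
$$b:=sx+(1-s)z,\qquad v:=\sqrt{s(1-s)/8}\,(z-x),\qquad w:=(b-y)/2.$$
Let $P=\vartheta_1x+\vartheta_2b+\vartheta_3z$ with $\vartheta$ uniform on the simplex, and let $Q$ be uniform on the segment $[y,b]$. Let $(P',Q')$ be an independent copy of $(P,Q)$.

**Lemma 3.1.** *For smooth $\varphi$, we have $\int\varphi\,d\nu=4\mathbb E\varphi_{vv}(P)+2\mathbb E\varphi_w(Q)$. Consequently,*
$$\Phi_F(\nu)=\mathbb E\Big[F_{vvvv}\Big(\frac{P+P'}2\Big)+2F_{vvw}\Big(\frac{P+Q'}2\Big)+F_{ww}\Big(\frac{Q+Q'}2\Big)\Big]. \tag{4}$$

*Proof.* The Hermite–Genocchi formula gives $s\varphi(x)+(1-s)\varphi(z)-\varphi(b)=4\mathbb E\varphi_{vv}(P)$. Also $\varphi(b)-\varphi(y)=2\mathbb E\varphi_w(Q)$. Add these identities, and apply the result in each of the two variables in the definition of $\Phi_F$. ∎

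### 3.1. Small triangles

For arbitrary $v,w\in\mathbb R^m$, define
$$q_F(x;v,w):=(F_{vvvv}+2F_{vvw}+F_{ww})(x),\qquad\kappa_F(x;v):=\min_wq_F(x;v,w).$$
The minimum is attained at $w=-(\nabla^2F)^{-1}\nabla F_{vv}$. For $m=1$, the condition $\kappa_F\ge0$ is (1).

**Lemma 3.2.** *Let $c$ be a unit-speed geodesic of the Riemannian metric $\nabla^2F$, with $c(0)=x$ in the interior of $\Omega$ and $c'(0)=v$. Then*
$$8J_F(c(0),c(t))=t^2-\frac{\kappa_F(x;v)}{48}t^4+O(t^5).$$

*Proof.* Let $K(a,b):=\partial_a\partial_b\,4F\big(\frac{c(a)+c(b)}2\big)$, so that the left side equals $\iint_{[0,t]^2}K$. The function $K$ is symmetric and $K(a,a)=1$. Hence
$$K(a,b)=1-\tfrac12\partial_a\partial_bK(0,0)(a-b)^2+O(t^3)\quad\text{on }[0,t]^2.$$
The chain rule gives $\partial_a\partial_bK(0,0)=\frac14q_F(x;v,2c''(0))$. The geodesic equation reads $2c''(0)=-(\nabla^2F)^{-1}\nabla F_{vv}$, so this equals $\frac14\kappa_F(x;v)$. Finally, $\iint_{[0,t]^2}(a-b)^2=t^4/6$. ∎

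**Theorem 3.1.** *If $F$ is locally metric, then $\kappa_F\ge0$. If $\kappa_F(x;v)>0$ for all $x\in\Omega$ and $v\ne0$, then $F$ is locally metric. Moreover, $\kappa_F\ge0$ if and only if $F+\varepsilon e^{|x|^2}$ is locally metric for every $\varepsilon>0$.*

*Proof.* Let $F$ be locally metric and let $d=\sqrt{8J_F}$. As in [20], divide a short geodesic of length $t$ into $n$ equal pieces. The triangle inequality and Lemma 3.2 give $d(c(0),c(t))\le t+O(n^{-2})$. So $d(c(0),c(t))\le t$, and Lemma 3.2 forces $\kappa_F\ge0$ in the interior, hence on $\Omega$.

If $\kappa_F>0$, compactness gives $q_F\ge c(|v|^4+|w|^2)$. As the diameter of the triple tends to zero, (4) differs from $q_F(x;v,w)$ by $o(|v|^4+|w|^2)$, uniformly. So $F$ is locally metric.

Lastly, $e^{|x|^2}=\mathbb Ee^{\xi\cdot x}$ for a nondegenerate Gaussian $\xi$. Its form $q$ is $\mathbb E\,((v\cdot\xi)^2+w\cdot\xi)^2e^{\xi\cdot x}$, which is positive for $(v,w)\neq0$. The last claim now follows from the first two. ∎

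### 3.2. Generators in several variables

In one variable, $\kappa_F\ge0$ controls all triangles. We now show that in several variables a non-collinear triangle is not controlled even by all the triangles outside a small neighborhood of it.

**Theorem 3.2.** *Let $m\ge2$ and let $x_0,y_0,z_0\in\Omega$ be non-collinear. Denote these points and their three midpoints by $p_1,\dots,p_6$, and let $r>0$. There is a real-analytic generator $F$ with*
$$\sqrt{J_F(x_0,z_0)}>\sqrt{J_F(x_0,y_0)}+\sqrt{J_F(y_0,z_0)},$$
*and there are metric generators $F_1,\dots,F_6$ such that $F_j=F$ outside the ball $B(p_j,r)$. In particular, the metric generators on $\Omega$ have a $k$-point criterion if and only if $k\ge6$.*

After an affine change of coordinates, $y_0=0$, $x_0=e_1$ and $z_0=e_2$. Let $\nu_0=\frac12\delta_{e_1}-\delta_0+\frac12\delta_{e_2}$. The zero set of $\hat\nu_0$ is the hypersurface
$$\mathcal Z=\{(\log t,\log(2-t),\xi'):0<t<2,\ \xi'\in\mathbb R^{m-2}\}.$$
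The main point is that $\mathcal Z$ determines the triangle up to translation, even among degenerate limits of triangles.

To describe these limits, divide each nonzero $\nu$ by $|v|^4+|w|^2$. In Lemma 3.1, this rescales $(v,w)$ so that $|v|^4+|w|^2=1$. Let $\mathcal K$ be the closure of the resulting set of tuples $(x,y,z,s,v,w)$. It is compact. By the formulas of Lemma 3.1, each element of $\mathcal K$ defines a nonzero distribution $\nu$, the function $\Phi_F$ is continuous on $\mathcal K$, and (2) remains valid.

**Lemma 3.3.** *If $\nu\in\mathcal K$ and $\hat\nu=0$ on $\mathcal Z$, then $\nu$ is a nonzero multiple of a translate of $\nu_0$.*

The proof is in Appendix A.1.

*Proof of Theorem 3.2.* Let $\sigma$ be surface measure on a bounded, nonempty, relatively open subset of $\mathcal Z$, and let $F_0(x)=\int e^{2\xi\cdot x}d\sigma(\xi)$. The support of $\sigma$ lies in no hyperplane, so $F_0$ is a generator. By (2), analyticity and Lemma 3.3, $\Phi_{F_0}\ge0$ on $\mathcal K$, with equality only at multiples of translates of $\nu_0$.

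For smooth $G$ on $\mathbb R^m$, let $TG(a)$ be the value of $\Phi_G$ at the translate of $\nu_0$ by $a$. Then
$$TG(a)=\sum_{j=1}^6b_jG(p_j+a),\qquad|b_j|\ge\tfrac14,\qquad\sum_j|b_j|=4.$$
Suppose $TG>0$ everywhere. Then $\Phi_G>0$ on the zero set of $\Phi_{F_0}$. By compactness of $\mathcal K$, the generator $F_0+\varepsilon G$ is metric for all small $\varepsilon>0$.

Shrink $r$ so that the closed balls $\overline B(p_j,r)$ are disjoint. The operator $T$ maps polynomials onto polynomials, because its transpose is multiplication by the nonzero formal power series $\hat\nu_0(\xi/2)^2$, which is injective. Choose a polynomial $G$ with
$$TG(a)=|a|^2-r^2/64.$$
Take smooth $\beta_j$ with values in $[0,1]$, supported in $B(p_j,r)$ and equal to $1$ on $\overline B(p_j,r/2)$. Put $G_j:=G+\frac{r^2}8\operatorname{sign}(b_j)\beta_j$. If $|a|<r$, only the $j$th term contributes to $T\beta_j(a)$. Therefore
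$$TG_j(a)+\frac{r^2}{64}\ge\begin{cases}r^2/32,&|a|\le r/2,\\ r^2/4,&r/2<|a|<r,\\ r^2/2,&|a|\ge r.\end{cases}$$
So $F_j:=F_0+\varepsilon G_j$ is metric for all $j$ when $\varepsilon$ is small. On the other hand, $F:=F_0+\varepsilon G$ has $\Phi_F(\nu_0)=-\varepsilon r^2/64<0$.

Any five points miss one of the six closed balls, so at those points $F$ has the germs of some metric $F_j$. A criterion with at most five points would therefore accept $F$. ∎

### 3.3. Quantum Jensen divergences

A trace function depends on a single function of one variable, so the construction above is not available. The obstruction here comes from noncommutativity.

**Theorem 3.3.** *Let $I$ be a compact interval.*

*(a) There is a generator $f\notin\mathcal M_2(I)$ that coincides near each point of $I$ with a member of $\mathcal M_\infty(I)$. Hence $\mathcal M_N(I)$ has no one-point criterion for any $2\le N\le\infty$.*

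*(b) $\mathcal M_{N+1}(I)\ne\mathcal M_N(I)$ for every $N\ge1$.*

By an affine change of variable we may take $I=[0,1]$. We perturb the exponential, which is the equality case of (1). For continuous $g$, define
$$\mathcal Q_g(X,V):=\int g\,d\gamma_{X,V}-\frac12\big|[V,[V,X]]\big|^2.$$
Let $\lambda_N(g)$ be the minimum of $\mathcal Q_g(X,V)$ over Hermitian $N\times N$ matrices with $0\le X\le1$ and $\operatorname{tr}V^4=1$. It is nonincreasing in $N$, and $\lambda_N(g+c)=\lambda_N(g)+c$. Since $\gamma_{X,V}\ge0$, it is $1$-Lipschitz in $g$ for the uniform norm.

**Proposition 3.1.** *Let $G$ be smooth on $[0,1]$, let $g=G''''$, and let*
$$f_\delta(t):=\delta^{-2}e^{\delta t}+\frac{\delta^4}{45}G(t).$$

*(a) If $\lambda_N(g)\ge\mu>0$, then $f_\delta\in\mathcal M_N$ for $0<\delta<\delta_0$, where $\delta_0$ depends only on $G$ and $\mu$.*

*(b) If $\lambda_N(g)<0$, then $f_\delta\notin\mathcal M_N$ for all small $\delta>0$.*

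**Proposition 3.2.** *Let $n\ge2$. If $\lambda_n(g)<\lambda_{n-1}(g)$ for some continuous $g$, then $\lambda_{n+1}(\tilde g)<\lambda_n(\tilde g)$ for some continuous $\tilde g$.*

These are proved in Appendices A.2 and A.3. For the second, we place a small copy of $g$ near $0$, and design the rest of $\tilde g$ so that coupling to one more eigenvalue at $1$ slightly lowers $\mathcal Q_{\tilde g}$. A matrix of size $n$ cannot profit from this, because it needs all of its eigenvalues near $0$.

When $g$ is quadratic, $\mathcal Q_g$ is explicit. In a basis in which $V=\operatorname{diag}(\alpha_k)$, expanding $\operatorname{tr}(X-x_0+uV)^6$ gives
$$\mathcal Q_{\beta(x-x_0)^2}(X,V)=\sum_{k,l}|(X-x_0)_{kl}|^2\,h_\beta(\alpha_k,\alpha_l), \tag{5}$$
where
$$h_\beta(a,b):=\frac\beta5(a^4+a^3b+a^2b^2+ab^3+b^4)-\frac12(a-b)^4.$$

*Proof of Theorem 3.3.* For $g=1$, the pair $X=\operatorname{diag}(0,1)$, $V=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ has $\mathcal Q_1=2-4$. So $\lambda_2(1)<0<\lambda_1(1)=1$.

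(a) The mean of $x^4$ over an interval of length $\ell$ is at least $\ell^4/80$, so $h_{40}\ge0$. For $j=0,\dots,5$, choose a smooth function $g_j\ge\frac12+40(x-j/5)^2$ that equals $1$ where $|x-j/5|\le0.11$. By (5), $\lambda_N(g_j)\ge\frac12$ for all $N$.

Choose $G_j$ with $G_j''''=g_j$ and $G_j=x^4/24$ on that interval. For small $\delta$, Proposition 3.1 turns the $G_j$ into members of $\mathcal M_\infty$, and turns $x^4/24$ into a generator outside $\mathcal M_2$. The interiors of the six intervals cover $[0,1]$, which proves (a).

(b) By induction with Proposition 3.2, for each $N$ there is a continuous $g$ with $\lambda_{N+1}(g)<\lambda_N(g)$. After uniform approximation and addition of a constant, $g$ is smooth and $\lambda_{N+1}(g)<0<\lambda_N(g)$. Proposition 3.1 then gives $f_\delta\in\mathcal M_N\setminus\mathcal M_{N+1}$. ∎

## 4. Examples

### 4.1. Short spectral intervals

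Suppose (1) is strict at $t_0$. Then $f\in\mathcal M_\infty([t_0-r,t_0+r])$ for small $r$.

To see this, write $f$ as its quartic Taylor polynomial at $t_0$ plus $r^5G_r((t-t_0)/r)$. Each derivative of $G_r$ is bounded on $[-2,2]$, uniformly in $r$. By (4), Hölder's inequality and the bounds (6) in Appendix A.2,
$$\Phi_{\operatorname{tr}f}=f''''(t_0)\operatorname{tr}V^4+2f'''(t_0)\operatorname{tr}V^2W+f''(t_0)\operatorname{tr}W^2+O\big(r(\operatorname{tr}V^4+|W|^2)\big),$$
uniformly in $N$. The main term is a positive definite quadratic form in $(V^2,W)$. So, apart from its equality case, (1) already contains all the local information in the matrix problem.

### 4.2. Power functions

Let $X=\operatorname{diag}(a,b)$, let $V=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and let $M=\frac{f'(a)-f'(b)}{a-b}$. Then (3) gives
$$\kappa_{\operatorname{tr}f}(X;V)=\frac4{(a-b)^2}\Big[2f''(a)+2f''(b)-2M-\frac{M^2}{f''(a)}-\frac{M^2}{f''(b)}\Big].$$
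Now take $f''(t)=t^{\alpha-2}$ on $(0,\infty)$. If $\alpha<0$ and $a=1$, the bracket tends to $-\infty$ as $b\to0$. If $\alpha>2$, then (1) fails. If $0\le\alpha\le2$, then $f''$ is constant or a positive mixture of the functions $(t+u)^{-2}$ with $u\ge0$, and the metric property is known [16, 17, 19].

Hence, for each $N\ge2$, this family generates a metric on the positive definite $N\times N$ matrices exactly when $0\le\alpha\le2$. For $N=1$ the range is $\alpha\le2$.

## 5. Conclusion

The one-variable characterization (1) does not extend. In several variables no criterion uses fewer points than the triangle inequality itself. For matrices there is neither a local criterion nor a matrix size that decides all the others.

Our impossibility theorems are for compact domains. They exclude criteria that are valid on every domain, as (1) is, but not criteria special to $\mathbb R^m$ or to the full positive definite cone. We also do not know whether $\kappa_{\operatorname{tr}f}\ge0$ suffices for $f\in\mathcal M_N$. That condition is nonlocal in $f$ and depends on $N$, so Theorem 3.3 does not exclude it.

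## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.3

The distribution $\nu$ is a limit of three-point measures and is supported on $\{x,y,z\}$. We distinguish cases by the number of distinct points.

*One point.* Here $4(v\cdot\xi)^2+2w\cdot\xi=0$ on $\mathcal Z$. Letting $t\to0$ gives $v_1=w_1=0$, and letting $t\to2$ gives $v_2=w_2=0$. Since $\xi'$ is arbitrary, $v=w=0$, which is impossible. The same argument shows that no nonzero affine function vanishes on $\mathcal Z$.

*Two points.* Write the merging part of the approximating measures as $c\delta_p+c'(\delta_{p'}-\delta_p)$. Testing against locally affine functions shows that $c$ and $c'(p'-p)$ converge. Hence $\hat\nu=\ell(\xi)e^{\xi\cdot a}+c''e^{\xi\cdot a'}$, with $\ell$ affine and $a\ne a'$. By the previous case $c''\neq0$. So, with $a'-a=(d_1,d_2,d')$, we have an identity
$$t^{d_1}(2-t)^{d_2}e^{d'\cdot\xi'}=\ell_0+\ell_1\log t+\ell_2\log(2-t)+\ell'\cdot\xi'.$$
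The dependence on $\xi'$ forces $d'=\ell'=0$. The limits $t\to0$ and $t\to2$ force $\ell_1=\ell_2=0$. The left side is then constant, so $a'=a$, a contradiction.

*Three points.* Now $\nu=\sum_ic_i\delta_{a_i}$, and the previous argument shows that all $c_i\ne0$. By linear independence of exponentials in $\xi'$, the $a_i$ share their last $m-2$ coordinates. Letting $t\to0$ shows that the smallest first coordinate occurs at least twice. Letting $t\to2$ shows the same for the second coordinate.

Since the points are distinct, after translation they are $0,\alpha e_1,\beta e_2$ with $\alpha,\beta>0$. Differentiating $c_0+c_1t^\alpha+c_2(2-t)^\beta=0$ gives $c_1\alpha t^{\alpha-1}=c_2\beta(2-t)^{\beta-1}$. Thus $\alpha=\beta=1$ and $c_1=c_2=-c_0/2$. ∎

### A.2. Proof of Proposition 3.1

Write $\mathsf v=\operatorname{tr}V^4$. Extend $G$ to a compactly supported smooth function and represent it as a Fourier integral. Duhamel's formula and Hölder's inequality give
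$$|(\operatorname{tr}G)_{VVVV}|\le C\mathsf v,\qquad|(\operatorname{tr}G)_{VVW}|\le C\sqrt{\mathsf v}\,|W|,\qquad|(\operatorname{tr}G)_{WW}|\le C|W|^2, \tag{6}$$
with $C$ independent of $N$. Let $F^0=\delta^{-2}\operatorname{tr}e^{\delta X}$.

**1. The curvature of the exponential.** By (3), for diagonal $X$ we have $\kappa_{\operatorname{tr}\exp}(X;V)=\sum\sigma_{ijkl}V_{ij}V_{jk}V_{kl}V_{li}$, where
$$\sigma_{ijkl}=\langle\exp\rangle_{ijkl}-\frac{\langle\exp\rangle_{ijk}\langle\exp\rangle_{ilk}}{\langle\exp\rangle_{ik}}.$$
For $r$ nodes with mean $\bar x$, the variance of $\sum\vartheta_jx_j$ is $\sum(x_j-\bar x)^2/(r(r+1))$. Hence
$$\log\langle\exp\rangle=\bar x+\frac{\sum_j(x_j-\bar x)^2}{2r(r+1)}+O(|x|^3).$$
Put $a=x_i-x_k$, $b=x_j-x_l$ and $c=(x_j+x_l-x_i-x_k)/2$, and let $\bar x$ be the mean of the four nodes. Then
$$e^{-\bar x}\sigma_{ijkl}=\Big(1+\frac{c^2}{40}+\frac{a^2+b^2}{80}\Big)-\Big(1+\frac c6+\frac{5c^2}{72}+\frac{b^2}{72}\Big)+O(|x|^3).$$
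A cyclic shift of the indices changes the sign of $c$ and exchanges $a^2$ with $b^2$. Averaging over shifts replaces $\sigma_{ijkl}$ by $-\frac2{45}c^2+\frac1{180}(a^2+b^2)+O(|x|^3)$.

On the other hand, $[V,[V,X]]_{ik}=\sum_jV_{ij}V_{jk}(x_i-2x_j+x_k)$. The same averaging gives
$$\tfrac12\big|[V,[V,X]]\big|^2=\sum\Big(2c^2-\frac{a^2+b^2}4\Big)V_{ij}V_{jk}V_{kl}V_{li}. \tag{7}$$
After scaling, we obtain
$$\kappa_{F^0}(X;V)=-\frac{\delta^4}{90}\big|[V,[V,X]]\big|^2+O(\delta^5). \tag{8}$$

The minimizing $W$ in $\kappa_{F^0}$ is $O(\delta)$. Using this $W$ for $\operatorname{tr}f_\delta$ gives $\kappa_{\operatorname{tr}f_\delta}(X;V)\le\frac{\delta^4}{45}\mathcal Q_g(X,V)+O(\delta^5)$. Part (b) now follows from Theorem 3.1.

**2. Arbitrary triangles.** Fix $X,Y,Z,s$, and write $B,V,W$ for the quantities $b,v,w$ of Lemma 3.1. With $D=Z-X$, we have $P=B+\tau D$ and $Q=B-2\tau'W$. Here $\tau,\tau'\in[-1,1]$ are random scalars whose laws depend only on $s$.

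Write (4) as $\Phi_{F^0}=a_0+2\langle L,W\rangle+\langle W,\mathcal HW\rangle$, where $a_0=\mathbb EF^0_{VVVV}(\frac{P+P'}2)$ and, for Hermitian $U$,
$$\langle L,U\rangle=\mathbb EF^0_{VVU}\big(\tfrac{P+Q'}2\big),\qquad\langle U,\mathcal HU\rangle=\mathbb EF^0_{UU}\big(\tfrac{Q+Q'}2\big).$$
By (3), $\mathcal H\ge1$. With $W_*=-\mathcal H^{-1}L$ and $\Sigma=a_0-\langle L,\mathcal H^{-1}L\rangle$, it follows that
$$\Phi_{F^0}\ge\Sigma+|W-W_*|^2.$$

By Hölder's inequality, the coefficients of $\delta^k$ in $a_0/\delta^2$, $L/\delta$ and $\mathcal H$ have norms at most $\mathsf v/k!$, $\sqrt{\mathsf v}/k!$ and $1/k!$. So, uniformly in $N$,
$$|W_*|\le C\delta\sqrt{\mathsf v},\qquad\Sigma=\delta^2\Sigma_0+\delta^3\Sigma_1+\delta^4\Sigma_2+O(\delta^5\mathsf v).$$
Each $\Sigma_k$ is a linear combination of traces of words with four letters $V$ and $k$ letters from $\{B,D,W\}$. The coefficients are bounded and depend only on $s$.

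If $V,B,D,W$ are arbitrary real scalars, then $\Sigma=0$ by independence. Hence the coefficients of the words with any given multiset of letters sum to zero. Since $D$ commutes with $V$, the trace of a word with at most one letter from $\{B,W\}$ does not depend on the order of its letters. All such words therefore cancel.

This leaves the words in $\Sigma_2$ with two letters from $\{B,W\}$. Those containing $W$ are $O(\sqrt{\mathsf v}|W|)$, because all the letters have operator norm at most $1$. The others are found by setting $D=W=0$, so they are given by (8) with $X=B$.

We now add the contribution of $G$, using (6). Since $\frac{P+P'}2-B$ commutes with $V$, we get
$$\Phi_{\operatorname{tr}f_\delta}\ge\frac{\delta^4}{45}\,\mathbb E\,\mathcal Q_g\Big(\frac{P+P'}2,V\Big)+|W-W_*|^2-C\delta^4\big(\sqrt{\mathsf v}|W|+|W|^2\big)-C\delta^5\mathsf v.$$
Finally $|W|\le|W-W_*|+C\delta\sqrt{\mathsf v}$. For small $\delta$, the right side is therefore at least $(\mu/45-C\delta)\delta^4\mathsf v\ge0$. ∎

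### A.3. Proof of Proposition 3.2

Adding a constant, we may assume that $\lambda_n(g)=0<\lambda_{n-1}(g)$. Fix $\theta\in(0,\frac12)$ with $70\theta<\lambda_{n-1}(g)$. Let
$$p(x):=70x^2(1-x)^2,\qquad\omega(x):=(x-1)_+e^{-x}.$$
Choose continuous functions $\psi,\chi$ on $[0,\infty)$, supported in $[0,3]$, with $\psi=g-70x^2$ on $[0,1]$, $0\le\chi\le1$, and $\chi=1$ on $[0,2]$. For small $\eta>0$, define
$$g_\eta(x):=(1-\Lambda\eta)p(x)+\eta^2\psi_\eta(x/\eta)+S_\eta(x),$$
where
$$\psi_\eta:=\psi+\eta^{-1/2}\omega-c_\eta\chi,\qquad S_\eta(x):=K\eta^{-2}\chi\big(|x-\tfrac12|/\eta\big).$$
We choose $K$ in Step 1 and $\Lambda$ in Step 2.

The constant $c_\eta$ is determined by requiring, for matrices of size $n$,
$$\min\{\mathcal Q_{g_\eta}(X,V):0\le X\le2\eta,\ \operatorname{tr}V^4=1\}=0. \tag{9}$$
Under $X\mapsto\eta X$ the commutator term scales by $\eta^2$, and $\eta^{-2}p(\eta x)\to70x^2$. Hence $c_\eta$ is bounded below, and $\limsup c_\eta\le\lambda_n(g)=0$.

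We will show that, for small $\eta$,
$$\lambda_{n+1}(g_\eta)\le-c\eta^3\qquad\text{and}\qquad\lambda_n(g_\eta)\ge-\eta^{7/2}. \tag{10}$$
This proves the proposition.

**1. A lower bound in size $n$.** Let $(X,V)$ have size $n$, with $0\le X\le1$, and write $\gamma=\gamma_{X,V}$. Let $\varrho$ be the density of $\gamma$ away from the spectrum.

The points of $[\frac12-\eta,\frac12+\eta]$ at distance at least $\eta/(2n)$ from the spectrum form a set of measure at least $\eta$. So one of them, $t$, satisfies $\int S_\eta\,d\gamma\ge K\varrho(t)/\eta$. Split the spectrum at $t$, and define $X_\pm,A,B,E,R,\Delta$ as in Lemma B.2. By Lemma B.1, $\varrho(t)\ge\eta|E|^4/(2n^3)$.

In Lemma B.2, bound $C\Delta|E|^2$ by $\theta\Delta^2+C_\theta|E|^4$. For $K$ large, depending only on $n$ and $\theta$, we obtain
$$\mathcal Q_{p+S_\eta}(X,V)\ge(1-\theta)\big[\mathcal Q_p(X_-,A)+\mathcal Q_p(X_+,B)\big]+\tfrac1{10}|R|^2+|E|^4+\frac K{2\eta}\varrho(t). \tag{11}$$

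**2. A negative value in size $n+1$.** Let $(\eta\hat X,\hat V)$ attain (9). Let $e$ be a unit eigenvector of $\hat V$ whose eigenvalue $\alpha$ satisfies $\alpha^4\ge1/n$. Put
$$X=\begin{pmatrix}\eta\hat X&0\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}\hat V&\tau e\\ \tau e^*&-\alpha\end{pmatrix}.$$
By (3), $\gamma_{X,V}=\gamma_{\eta\hat X,\hat V}+\alpha^4\delta_1+\tau^2\gamma_1+\tau^4\gamma_2$, where $\gamma_1,\gamma_2$ have bounded total variation.

For fixed $(\hat X,\hat V,e)$, the densities $\varrho_1,\varrho_2$ of $\gamma_1,\gamma_2$ are smooth functions of $(\eta,t)$ in a full neighborhood of $(0,\frac12)$. Their derivatives are bounded uniformly in $(\hat X,\hat V,e)$. Letting $\tau\to0$ in Lemma B.1 shows that $\varrho_1\ge0$ there.

At $\eta=0$, formula (3) gives $\varrho_1(t)=12\alpha^2(1-2t)^2$ on $(0,1)$. Thus $(0,\frac12)$ is a zero of a nonnegative smooth function, and $\varrho_1=O(\eta^2+(t-\frac12)^2)$. Consequently,
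$$\int S_\eta\,d\gamma_1\le C\eta,\qquad\int S_\eta\,d\gamma_2\le C/\eta,\qquad\int p\,d\gamma_1=4\alpha^2+O(\eta).$$
By (7), the coefficient of $\tau^2$ in $\frac12|[V,[V,X]]|^2$ is also $4\alpha^2+O(\eta)$. Moreover, $\eta^2\|\psi_\eta\|_\infty=O(\eta^{3/2})$ and $g_\eta(1)=o(\eta^3)$. Altogether,
$$\mathcal Q_{g_\eta}(X,V)\le o(\eta^3)+\tau^2\eta\big(C-4\Lambda\alpha^2+o(1)\big)+C\tau^4/\eta,$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ with $4\Lambda/\sqrt n\ge C+3$, and take $\tau^2=\eta^2/C$. Since $\operatorname{tr}V^4$ is bounded, the first inequality in (10) follows.

**3. A priori bounds.** Suppose the second inequality in (10) fails along a sequence $\eta\to0$. Then there are pairs $(X,V)$ of size $n$ with $\mathcal Q_{g_\eta}(X,V)<-\eta^{7/2}\operatorname{tr}V^4$. We pass to subsequences freely.

Since $\psi_\eta(x/\eta)\ge-C(1-x)^2$, inequality (11) gives
$$\tfrac12\Delta^2+\tfrac1{10}|R|^2+|E|^4+\frac K{2\eta}\varrho(t)+\eta^{7/2}\operatorname{tr}V^4<\Lambda\eta\int p\,d\gamma+C\eta^2\int(1-x)^2d\gamma.$$
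Apply Lemma B.2(c) and the inequality $C\eta|A|^2|E|^2\le\frac12|E|^4+C'\eta^2|A|^4$. After absorbing terms, the left side is at most $C\eta^2|A|^4$. In particular $A\ne0$, and we rescale $V$ so that $|A|=1$. Then
$$\Delta+|R|+|E|^2=O(\eta),\qquad\varrho(t)=O(\eta^3),\qquad|B|^2=O(\eta^{-3/4}). \tag{12}$$

**4. We have $|AE|^2=o(\eta)$.** Suppose not, and use bases in which $A=\operatorname{diag}(\alpha_k)$ and $B=\operatorname{diag}(\beta_l)$. For some fixed $i,j$, both $|\alpha_i|$ and $|E_{ij}|/\sqrt\eta$ are bounded below.

We may assume that each of $(\alpha_k-\alpha_i)/\sqrt\eta$ and $(\beta_l+\alpha_i)/\sqrt\eta$ converges in $[-\infty,\infty]$. Let $\mathcal S$ be the set of indices with finite limit. Since $R_{kl}=(\alpha_k+\beta_l)E_{kl}=O(\eta)$, we have $i,j\in\mathcal S$. For the same reason, $E_{kl}=o(\sqrt\eta)$ when exactly one of $k,l$ lies in $\mathcal S$.

Let $Z=X-t$ and $J=\operatorname{sign}Z$. Since $\Delta=O(\eta)$, the columns of $Z-\frac12J$ indexed by $\mathcal S$ are $O(\eta)$. Put $T=(V+2\alpha_iZ)/\sqrt\eta$. The entries of $T$ and $Z$ between $\mathcal S$ and its complement tend to zero. The $\mathcal S$-block of $T$ converges to a matrix $T_{\mathcal S}$ whose $(i,j)$ entry is nonzero.

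The resolvents $(T-\mathrm i)^{-1}$ are bounded. Along a subsequence, the polynomials
$$\frac{\det(yZ+T-v)}{\det(T-\mathrm i)}=\det\big(1+(T-\mathrm i)^{-1}(yZ-v+\mathrm i)\big)$$
therefore converge. The limit equals $1$ at $(y,v)=(0,\mathrm i)$. It has $\det(\frac12yJ_{\mathcal S}+T_{\mathcal S}-v)$ as a factor, because the limits of $Z$ and of the resolvent are block diagonal.

In the notation of Lemma B.1, Hurwitz's theorem gives $\liminf m_{Z,T}(v)\ge m_{J_{\mathcal S}/2,T_{\mathcal S}}(v)$ for all but finitely many real $v$. Also $m_{Z,V}(\sqrt\eta\,v)=\sqrt\eta\,m_{Z,T}(v)$. By Lemma B.1 and Fatou's lemma,
$$\liminf\eta^{-2}\varrho(t)\ge12\int v^2m_{J_{\mathcal S}/2,T_{\mathcal S}}(v)\,dv>0.$$
This contradicts (12).

**5. The limit near $0$.** By Step 4 and Lemma B.2(c), $\eta\int p\,d\gamma=o(\eta^2)$. So (11) gives
$$(1-\theta)\eta^{-2}\mathcal Q_p(X_-,A)+\int\psi_\eta(x/\eta)\,d\gamma\le o(1). \tag{13}$$

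Now use a basis in which $X_-=\operatorname{diag}(x_i)$. We may assume that $A\to\hat A$ and $x_i/\eta\to\hat x_i\in[0,\infty]$. If $\hat x_i=\infty$, then row $i$ of $\hat A$ vanishes, since $|X_-A^2|=O(\eta)$. Let $\hat X=\operatorname{diag}(\hat x_i)$, with infinite entries replaced by $0$, and let $\hat\gamma=\gamma_{\hat X,\hat A}$.

By (3), the image of $\gamma_{X_-,A}$ under $x\mapsto x/\eta$ converges weakly to $\hat\gamma$. By (12), the terms of $\gamma$ that involve $E$ have total variation $O(\eta^{1/4})$. Since $\gamma\ge0$ and $\limsup c_\eta\le0$, for every $M>0$ we have
$$\liminf\int\psi_\eta(x/\eta)\,d\gamma\ge\int(\psi+M\omega)\,d\hat\gamma. \tag{14}$$

We also claim that
$$\liminf\eta^{-2}\mathcal Q_p(X_-,A)\ge\mathcal Q_{70x^2}(\hat X,\hat A). \tag{15}$$
The function $p-16x^2$ is nonnegative on $[0,0.51]$, so weak convergence handles its contribution. For $\mathcal Q_{16x^2}$, use (5) with a convergent orthonormal eigenbasis $u_k\to\hat u_k$ of $A$. Let $\mathcal T$ be the set of $k$ whose eigenvalue has a nonzero limit. For $k\in\mathcal T$, the vector $X_-u_k/\eta$ is bounded. There are three kinds of terms.

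- If $k,l\in\mathcal T$, then $\langle X_-u_k,u_l\rangle/\eta\to\langle\hat X\hat u_k,\hat u_l\rangle$, because $\hat u_l$ vanishes at the indices with $\hat x_i=\infty$.
- If exactly one index lies in $\mathcal T$, the weights tend to $h_{16}(a,0)=2.7a^4>0$, where $a$ is the limiting eigenvalue at that index. These terms are lower semicontinuous, by the first case and the inequality $\liminf|X_-u_k|/\eta\ge|\hat X\hat u_k|$.
- The terms with $k,l\notin\mathcal T$ add up to $\mathcal Q_{16x^2}$ of a compression. This is nonnegative by (16), while the corresponding terms for $(\hat X,\hat A)$ vanish.

This proves (15).

Combine (13)–(15) and let $M\to\infty$. Then $\hat\gamma$ is supported in $[0,1]$. By Lemma B.1, $\hat A$ has no entries joining an index with $\hat x_i\le1$ to one with $\hat x_i>1$. The block of $\hat A$ on the latter indices contributes no mass to $\hat\gamma$, so it vanishes too. After deleting these zero rows and columns, (13)–(15) give
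$$\mathcal Q_g(\hat X,\hat A)\le\theta\,\mathcal Q_{70x^2}(\hat X,\hat A)\le70\theta\operatorname{tr}\hat A^4<\lambda_{n-1}(g)\operatorname{tr}\hat A^4.$$

The remaining pair must therefore have size $n$. So all $n$ eigenvalues of $X$ are eventually at most $2\eta$. Then (9) gives $\mathcal Q_{g_\eta}(X,V)\ge0$, a contradiction. ∎

## Appendix B. Auxiliary lemmas

The identities in the next lemma are a form of Heinävaara's formula [11]. The contour argument is in the spirit of Stahl's proof of the BMV conjecture [18, 8].

For Hermitian $Z,V$ with $Z$ invertible, and for real $v$, define
$$m_{Z,V}(v):=\frac1\pi\sum(\operatorname{Im}y)_+,$$
where the sum runs over the roots $y$ of $\det(yZ+V-v)$, with multiplicity.

**Lemma B.1.** *Let $X=\operatorname{diag}(x_i)$ and $V$ be Hermitian of size $n$. Let $t$ be at distance $r>0$ from the spectrum of $X$, and let $m=m_{X-t,V}$. Then the density $\varrho$ of $\gamma_{X,V}$ satisfies*
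$$\int m=\sum_{x_i<t<x_j}\frac{|V_{ij}|^2}{x_j-x_i},\qquad\varrho(t)=12\int v^2m(v)\,dv\ge\frac r{n^2}\Big(\int m\Big)^2.$$
*In particular, $\gamma_{X,V}\ge0$.*

*Proof.* Let $Z=X-t$, with eigenvalues $z_i$. For $\operatorname{Im}v>0$, the polynomial $y\mapsto\det(yZ+V-v)$ has no real root. So the sum $\Theta(v)$ of its roots in the upper half-plane is analytic. Its imaginary part is nonnegative and has continuous boundary values $\pi m$.

By Rellich's theorem [12], the eigenvalues $z_i(u)$ of $Z+uV$ can be chosen analytic near $u=0$. Each map $v_i(y)=y\,z_i(1/y)$ is conformal near infinity and real on the real axis. For large $|v|$, the roots are the inverse functions $y_i(v)$, and $\Theta=\sum_{z_i>0}y_i$. Thus $m$ has compact support, and the Nevanlinna representation gives
$$\Theta(v)=av+b+\int\frac{m(v')}{v'-v}\,dv'.$$
Integrating by parts over large contours, for $k=0,2$,
$$\int v^km=-\frac1{2\pi\mathrm i}\oint v^k\Theta\,dv=\frac1{2\pi\mathrm i}\oint\sum_{z_i>0}\frac{v_i(y)^{k+1}}{k+1}\,dy=\frac1{k+1}[u^{k+2}]\operatorname{tr}(Z+uV)_+^{k+1},$$
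where $[u^j]$ denotes a Taylor coefficient at $0$. The case $k=0$ is the first identity. The case $k=2$ is the second, because $\varrho(t)=\frac16\partial_u^4\operatorname{tr}(Z+uV)_+^3$ at $u=0$.

Now let $v$ be real and $(yZ+V-v)\phi=0$ with $\phi\neq0$. Take the inner product with $(\operatorname{sign}Z)\phi$, and then imaginary parts. This gives
$$|\operatorname{Im}y|^2\le\sum_{z_i<0<z_j}\frac{|V_{ij}|^2}{|z_i|z_j}\le\frac2r\int m.$$
Hence $\|m\|_\infty^2\le\frac{n^2}r\int m$. Every nonnegative $m\not\equiv0$ satisfies $12\int v^2m\ge(\int m)^3/\|m\|_\infty^2$, which proves the inequality.

Finally, the singular part of $\gamma_{X,V}$ consists of atoms of mass $\operatorname{tr}(\Pi V\Pi)^4\ge0$, where $\Pi$ runs over the eigenprojections of $X$. ∎

**Lemma B.2.** *Let $p(x)=70x^2(1-x)^2$, and consider Hermitian matrices of size $n$,*
$$X=\begin{pmatrix}X_-&0\\0&X_+\end{pmatrix},\qquad V=\begin{pmatrix}A&E\\E^*&B\end{pmatrix}.$$
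*Suppose that $Y:=X_-$ and $Y':=1-X_+$ have spectra in $[0,0.51]$. Put $R:=AE+EB$, $\Delta:=|YA^2|+|Y'B^2|$ and $\mathcal D:=\Delta^2+|R|^2+|E|^4$. Then, with $C$ depending only on $n$:*

*(a) $\mathcal Q_p(X_-,A)$ and $\mathcal Q_p(X_+,B)$ are nonnegative, and their sum is at least $\Delta^2$.*

*(b) $\mathcal Q_p(X,V)\ge\mathcal Q_p(X_-,A)+\mathcal Q_p(X_+,B)+\frac1{10}|R|^2-C(\Delta|E|^2+|E|^4)$.*

*(c) $\int p\,d\gamma_{X,V}\le C(\mathcal D+|AE|^2)$ and $\int(1-x)^2d\gamma_{X,V}\le C(\mathcal D+|A|^4)$.*

*Proof.* (a) We have
$$h_{16}(a,b)=2.7(a^4+b^4)+5.2ab(a^2+b^2)+0.2a^2b^2\ge a^4+b^4+10\,a|a|\,b|b|.$$
For $ab\ge0$, this follows from $a^2+b^2\ge2ab$. For $ab<0$, it reads $1.7z^2-5.2z+6.8\ge0$ with $z=(a^2+b^2)/|ab|$, which holds for all $z$.

If $Y\ge0$ and $H$ is Hermitian, then $\operatorname{tr}(YHYH)\ge0$. Take for $H$ the function $a\mapsto a|a|$ applied to $A$. Then (5) gives
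$$\mathcal Q_{16x^2}(Y,A)\ge2|YA^2|^2\qquad\text{whenever }Y\ge0. \tag{16}$$
Since $p\ge16x^2$ on $[0,0.51]$ and $p(1-x)=p(x)$, part (a) follows.

(b) In an eigenbasis of $A$ one sees that $|AYA|\le|YA^2|$. Also $0\le AY^bA\le AYA$ for $b\ge1$, and $|YA|^2\le|Y||YA^2|$. Hence, for nonnegative integer exponents that are not all zero,
$$|Y^aAY^bAY^c|\le\Delta,\qquad|Y^aAY^b|\le C\sqrt\Delta. \tag{17}$$
The same bounds hold for $(Y',B)$.

Let $\sigma$ be a fixed polynomial in four variables, invariant under cyclic shifts, and let $T_\sigma(X,V)=\sum\sigma(x_i,x_j,x_k,x_l)V_{ij}V_{jk}V_{kl}V_{li}$. Put $\mathcal E:=\Delta|E|^2+\sqrt\Delta|R||E|+|E|^4$. We claim that
$$\begin{aligned}T_\sigma(X,V)={}&T_\sigma(X_-,A)+T_\sigma(X_+,B)+4\operatorname{tr}\big(AE\,\sigma(0,0,0,X_+)(AE)^*\big)\\&+4\operatorname{tr}\big((EB)^*\sigma(1,1,1,X_-)EB\big)+4\sigma(0,0,1,1)\operatorname{tr}(AEBE^*)+O(\mathcal E).\end{aligned} \tag{18}$$

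To prove this, sort the terms by the blocks that contain their indices. Alternating terms are $O(|E|^4)$. For terms with three indices in one block, the first bound in (17) lets us replace those three arguments of $\sigma$ by $0$ or $1$.

For terms with two adjacent indices in each block, the error is a combination of traces $\operatorname{tr}(Y^aAY^bEY'^cBY'^dE^*)$ with some exponent positive. If $a+b\ge1$ and $c+d\ge1$, use the second bound in (17) twice. If $c=d=0$, substitute $EB=R-AE$ and use both bounds. The case $a=b=0$ is symmetric. This proves (18).

For $\mathcal Q_p$, formulas (3) and (7) give
$$4\sigma(0,0,0,x)=4\sigma(1,1,1,1-x)=\phi(x):=27x^2-28x^3+8x^4,\qquad4\sigma(0,0,1,1)=14.$$
Since $\phi(1)=7$, the three explicit mixed terms in (18) add up to
$$7|R|^2+\operatorname{tr}\big(AE(\phi(X_+)-7)(AE)^*\big)+\operatorname{tr}\big((EB)^*(\phi(1-X_-)-7)EB\big).$$

The matrix $\phi(X_+)-7$ is a polynomial in $Y'$ without constant term. By (17), replacing $AE=R-EB$ by $R$ in the first trace costs $O(\mathcal E)$. In the same way we may replace $EB$ by $R$ in the second.

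The function $\phi$ is increasing on $[0,1]$ and $\phi(0.49)>3.6$. So the total is at least $0.2|R|^2-C\mathcal E$. Now (b) follows from $C\sqrt\Delta|R||E|\le0.1|R|^2+C'\Delta|E|^2$.

(c) For either polynomial, the mixed terms in (18) are at most $C(\mathcal D+|AE|^2)$. By the expansion in (5), $\int x^2d\gamma_{X_-,A}\le\Delta^2$ and $\int(1-x)^2d\gamma_{X_+,B}\le\Delta^2$. Both claims follow, since $p\le70\min(x,1-x)^2$, the mass of $\gamma_{X_-,A}$ is at most $|A|^4$, and $|AE|^2\le|A|^4+|E|^4$. ∎
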